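\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{prop}{Proposition}
\newtheorem{lem}[prop]{Lemma}
\theoremstyle{definition}
\newtheorem{prob}[prop]{Problem}
\newtheorem{rem}[prop]{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\SO}{\mathsf{SO}}
\newcommand{\so}{\mathsf{so}}
\newcommand{\St}{\mathsf{St}}
\newcommand{\Rp}{\mathcal{R}^+}
\newcommand{\D}{\mathcal{D}_{QR}}
\newcommand{\Df}{\mathcal{D}_{QR,\mathrm{full}}}
\DeclareMathOperator{\low}{low}
\DeclareMathOperator{\up}{up}

\title{The QR-factorization controller on quasi-strongly connected
graphs: a short proof of almost global column synchronization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
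This note concerns the dynamic controller of Thunberg, Markdahl and
Goncalves for synchronizing $k\le d-1$ columns of $d\times d$ rotation
matrices. For a fixed quasi-strongly connected graph with constant
positive weights, they proved that the closed loop stays nonsingular and
converges to a nonsingular synchronized state from an open set of
initial points of full measure. We give a short proof of this theorem.
An initial point is exceptional exactly when, for some agent, a system
of $d$ equations has a solution in a compact space of dimension $k$.
Compactness makes the exceptional set closed, and the inequality $k<d$
gives it measure zero. Under the same assumptions, a brief additional
argument shows that the auxiliary variables need not be generic: for
every admissible initialization of them, almost all initial attitudes
lead to column synchronization.
\end{abstract}

\section{Introduction}
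The subject of this note is a network of agents whose states are
rotation matrices in $\SO(d)$. The agents are to agree on their first
$k$ columns. They have no common reference frame, and each of them
measures only $k$ columns of the relative rotations to its neighbors in
a directed graph. \citet{TMG} solved this problem almost globally with a
controller in which every agent carries an auxiliary triangular matrix.
Our purpose is to simplify the proof of their convergence theorem.

The cases $k=1$ and $k=d-1$ are synchronization on the sphere and on
$\SO(d)$. On connected undirected graphs, gradient flows synchronize
almost globally on spheres of dimension at least two \citep{sphere} and
on Stiefel manifolds with $k$ small enough relative to $d$
\citep{stiefel}. Directed graphs behave differently: for a discrete-time
protocol on the circle and the $2$-sphere, \citet{ST} construct
attracting motions that never synchronize. Auxiliary variables that obey
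a linear consensus protocol were used for directed graphs by \citet{SSS}
on the circle and by \citet{SS} on more general manifolds. \citet{LA}
combine such variables with Gram--Schmidt orthonormalization to estimate
orientations.

The only earlier proof of the theorem known to us is the one in
\citet{TMG}. It rests on the observation that the product of an agent's
$k$ columns with its triangular matrix follows a linear consensus
protocol. We use this observation too. The difficulty is that the
products must retain full rank, both along the trajectory and in the
limit. The original proof treats finite times by constructing smoothly
moving bases of kernels and applying Sard's theorem one column at a
time. It treats the limit by a translation argument, and openness by a
perturbation argument. It then carries these conclusions back to the
closed loop, by showing that QR-factorization is a diffeomorphism and
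deriving each of the two systems from the other.

We instead regard the time $t\in[0,\infty]$ at which rank is lost, and a
unit vector $v$ in the kernel at that time, as the unknowns of one
equation in $\R^d$. Since $(t,v)$ ranges over a compact space of
dimension $k<d$, this equation settles finite times, the limit and
openness together. It also supplies the bounds that give global
existence and convergence. We count dimensions directly on the manifold
of initial points, so no sets have to be carried back, and the only
property of the QR-factorization that we need is its uniqueness.

The tools are classical. The dimension count is the elementary case of
parametric transversality \citep[Chapter~6]{Lee}, and it takes the place
of Sard's theorem in the original proof. Adjoining the kernel as an
unknown is a standard way to study matrices of deficient rank
\citep{Harris}.

\section{Preliminaries}
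Fix integers $n\ge1$, $d\ge2$ and $1\le k\le d-1$, and put
$E=[I_k,0]^T\in\R^{d\times k}$. Thus $QE$ consists of the first $k$
columns of $Q$. We write $\so(d)$ for the skew-symmetric $d\times d$
matrices, $\Sph^{k-1}$ for the unit sphere in $\R^k$, and
$\St=\{QE:Q\in\SO(d)\}$ for the Stiefel manifold. The set of upper
triangular $k\times k$ matrices with positive diagonal is $\Rp$. A
subset of a manifold has measure zero if it has Lebesgue measure zero in
every chart.

For $W\in\R^{d\times k}$, the matrix $\low(W)\in\R^{d\times k}$ retains
the entries strictly below the diagonal, and $\up(W)\in\R^{k\times k}$
retains those on or above it. Their remaining entries are zero, so
$W=\low(W)+E\up(W)$.

A matrix has at most one QR-factorization $SR$ with $S\in\St$ and
$R\in\Rp$. Indeed, if $SR=S'R'$, then $R'R^{-1}$ is orthogonal and
belongs to $\Rp$, so it is the identity.

The agents are the nodes $1,\dots,n$ of a fixed directed graph. Each
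edge $(i,j)$ has a constant weight $a_{ij}>0$, and $\mathcal N_i$ is the
set of $j$ for which $(i,j)$ is an edge.

\begin{assumption}[Connectivity]\label{a:graph}
The graph is quasi-strongly connected: some node, called a center, can
be reached from every other node along a directed path.
\end{assumption}

\begin{assumption}[Dynamics]\label{a:dyn}
The attitude $Q_i\in\SO(d)$ of agent $i$ obeys $\dot Q_i=Q_iU_i$, with
control input $U_i\in\so(d)$.
\end{assumption}

Define the graph Laplacian by
$(Ly)_i=\sum_{j\in\mathcal N_i}a_{ij}(y_i-y_j)$, and let
$P(t)=[p_{ij}(t)]=e^{-tL}$. It is a standard fact about linear consensus
\citep[see][]{RB} that $P(t)$ has unit row sums and positive diagonal
for $t\ge0$, and that under Assumption~\ref{a:graph}
\begin{equation}\label{eq:limit}
p_{ij}(\infty):=\lim_{t\to\infty}p_{ij}(t)
\quad\text{exists and does not depend on } i.
\end{equation}
We recall the usual argument. The row sums of $P(t)$ are one because
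those of $L$ are zero. Choose $b$ so that $bI-L$ has nonnegative
entries. The power series of $P(t)=e^{-bt}e^{t(bI-L)}$ shows that $P(t)$
is nonnegative with positive diagonal, and that the column of $P(1)$
belonging to a center has all entries at least some $\delta>0$. For
$y\in\R^n$, the intervals spanned by the entries of $P(t)y$ are
therefore nested, and their length is multiplied by at most $1-\delta$
in each unit of time. This gives \eqref{eq:limit}.

\section{Problem formulation}
Agent $i$ measures $Q_i^TQ_jE$ for $j\in\mathcal N_i$. It may also store
an auxiliary variable and receive those of its neighbors.

\begin{prob}\label{prob}
Under Assumptions~\ref{a:graph} and~\ref{a:dyn}, compute the inputs
$U_i$ from this information so that the closed loop has a unique
solution on $[0,\infty)$ and, for some $\bar Q\in\SO(d)$, every
$Q_i(t)E$ tends to $\bar QE$.
\end{prob}

A rotation is determined by $d-1$ of its columns, so $k=d-1$ covers the
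synchronization of entire rotation matrices.

\section{The control algorithm}
In our notation, the controller proposed for Problem~\ref{prob} by
\citet{TMG} reads as follows.

\begin{algo}\label{alg}
Each agent $i$ starts from $Q_i(0)\in\SO(d)$, selects $R_i(0)\in\Rp$,
and applies
\begin{align}
V_i&=\sum_{j\in\mathcal N_i}a_{ij}
     \bigl(Q_i^TQ_jE\,R_jR_i^{-1}-E\bigr),\label{eq:V}\\
U_i&=[\low(V_i),0]-[\low(V_i),0]^T,\label{eq:U}\\
\dot R_i&=\up\bigl((V_i-U_iE)R_i\bigr).\label{eq:R}
\end{align}
\end{algo}

As $U_i$ is skew-symmetric and $\dot R_i$ is upper triangular, the
closed loop is a smooth vector field on the manifold
$\SO(d)^n\times(\Rp)^n$. A \emph{solution} will mean a maximal forward
solution in this manifold. It is determined by its value at time $0$,
and it is defined for all $t\ge0$ if it stays in a compact subset. We
call
\[
x=(S_j,T_j)_{j=1}^n:=(Q_j(0)E,R_j(0))_{j=1}^n
\ \in\ \D:=\St^n\times(\Rp)^n
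\]
its \emph{initial point}.

\section{Convergence results for Algorithm~\ref{alg}}
Let $\Df\subset\D$ consist of the initial points of the solutions with
the following two properties:
\begin{enumerate}
\item[1)] the solution is defined for all $t\ge0$;
\item[2)] there are $\bar Q\in\SO(d)$ and an invertible $\bar R$ such
that $(Q_i(t)E,R_i(t))\to(\bar QE,\bar R)$ as $t\to\infty$, for every
$i$.
\end{enumerate}
Lemma~\ref{lem} will show that the last $d-k$ columns of the matrices
$Q_i(0)$ have no bearing on this condition. The main theorem of
\citet{TMG} is the following.

\begin{prop}\label{prop:main}
Let $1\le k\le d-1$, and run Algorithm~\ref{alg} under
Assumptions~\ref{a:graph} and~\ref{a:dyn}. Then $\Df$ is open in $\D$,
and its complement in $\D$ is nowhere dense and of measure zero.
\end{prop}

We first recall the dimension count, then describe $\Df$ in a lemma, and
finally combine the two.

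\begin{prop}[Standard dimension count]\label{prop:count}
Let $M$ and $N$ be manifolds and let $f:M\times N\to\R^q$ be smooth. The
zeros of $f$ at which its differential has rank greater than $\dim N$
project to a set of measure zero in $M$.
\end{prop}

\begin{proof}
For each of the finitely many choices of $\dim N+1$ components of $f$,
consider the points where these components vanish and have independent
differentials. By the implicit function theorem, they form a manifold of
dimension $\dim M-1$. Its projection has measure zero in $M$, as does
any smooth image of a manifold of smaller dimension
\citep[Chapter~6]{Lee}.
\end{proof}

Let $K$ be the compact space $[0,\infty]\times\Sph^{k-1}$. For each
agent define
\[
f_i:\D\times K\to\R^d,\qquad
f_i(x,t,v)=\sum_{j=1}^n p_{ij}(t)\,S_jT_jv .
\]
These maps are continuous by \eqref{eq:limit}.

\begin{lem}\label{lem}
Under Assumptions~\ref{a:graph} and~\ref{a:dyn}, a solution with initial
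point $x$ has properties 1) and 2) if and only if none of the maps
$f_i(x,\cdot,\cdot)$ has a zero in $K$.
\end{lem}

\begin{proof}
We start with the linearization found by \citet{TMG}. By \eqref{eq:U},
the matrix $V_i-U_iE$ vanishes below the diagonal, and hence so does
$(V_i-U_iE)R_i$. Thus \eqref{eq:R} says that
$E\dot R_i=(V_i-U_iE)R_i$, and $Z_i=Q_iER_i$ satisfies
\[
\dot Z_i=Q_i(U_iER_i+E\dot R_i)=Q_iV_iR_i
=\sum_{j\in\mathcal N_i}a_{ij}(Z_j-Z_i).
\]
Solving this linear equation gives, as long as the solution is defined,
\begin{equation}\label{eq:key}
Q_i(t)ER_i(t)\,v=f_i(x,t,v).
\end{equation}
If 1) and 2) hold, the left side is nonzero for all $t\ge0$ and tends to
$\bar QE\bar Rv\ne0$. So there is no zero in $K$.

Conversely, suppose there is no zero. By compactness, all the norms
$\|f_i(x,t,v)\|$ lie in one interval $[c,C]$ with $c>0$. By
\eqref{eq:key},
\[
c\le\|R_i(t)v\|\le C\qquad\text{for all } v\in\Sph^{k-1}.
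\]
Hence $R_i(t)$ is bounded, and its diagonal entries, being positive
eigenvalues, are at least $c$. The solution therefore stays in a compact
subset of $\SO(d)^n\times(\Rp)^n$, which proves 1).

Let $(\bar Q,\bar R)\in\SO(d)\times\Rp$ be a limit point of
$(Q_i(t),R_i(t))$ as $t\to\infty$. By \eqref{eq:key},
$\bar QE\bar R=\sum_jp_{ij}(\infty)S_jT_j$, and this matrix does not
depend on $i$. Its QR-factorization is unique, so $(\bar QE,\bar R)$ is
the same for all limit points and all agents. By compactness, 2)
follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
By Lemma~\ref{lem}, $\D\setminus\Df$ is the projection to $\D$ of the
closed set $\bigcup_if_i^{-1}(0)\subset\D\times K$. Since $K$ is
compact, this projection is closed.

Next, the differential of $f_i$ with respect to $x$ has rank $d$
everywhere. To see this, choose $j$ with $p_{ij}(t)\ne0$, which is
possible because the row sum is one, and put $y=p_{ij}(t)S_jT_jv\ne0$.
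Rotate $S_j$ and scale $T_j$ along the curve
\[
s\mapsto(e^{s\Omega}S_j,\;e^{s\lambda}T_j),
\qquad\Omega\in\so(d),\quad\lambda\in\R.
\]
At $s=0$ this moves $f_i$ with velocity $\Omega y+\lambda y$. These
velocities fill $\R^d$, because $\so(d)y=y^\perp$.

There are no zeros with $t=0$, since $f_i(x,0,v)=S_iT_iv$. The rest of
$K$ consists of the manifolds $(0,\infty)\times\Sph^{k-1}$ and
$\{\infty\}\times\Sph^{k-1}$. For either choice of $N$, the map $f_i$ is
smooth on $\D\times N$ and $\dim N\le k<d$.
Proposition~\ref{prop:count} now shows that $\D\setminus\Df$ has measure
zero. A closed set of measure zero is nowhere dense.
\end{proof}

\begin{rem}
The main theorem is now proved. Its statement leaves open what happens
for a prescribed initialization such as $R_i(0)=I_k$, because the
initial points with prescribed $T_i$ themselves form a set of measure
zero. The next proposition covers every such choice. Its proof uses the
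familiar device of covering the zeros of an analytic function by regular
zeros of its derivatives; see, for example, \citet{Mityagin}.
\end{rem}

\begin{prop}\label{prop:every}
Under the hypotheses of Proposition~\ref{prop:main}, fix any
$T_1,\dots,T_n\in\Rp$. The set of $S=(S_1,\dots,S_n)\in\St^n$ with
$(S_j,T_j)_{j=1}^n\in\Df$ is open, and its complement in $\St^n$ has
measure zero.
\end{prop}

\begin{proof}
Openness follows from Proposition~\ref{prop:main}. By Lemma~\ref{lem},
it remains to show, for each $i$, that the zeros of $f_i$ project to a
set of measure zero in $M=\St^n$. Scaling is no longer available, but
rotations alone give rank at least $d-1>k-1$. So
Proposition~\ref{prop:count} still applies at $t=\infty$.

For finite $t$, consider
\[
\varphi(S,t,v)=p_{ii}(t)^2\|T_iv\|^2
-\Bigl\|\sum_{j\ne i}p_{ij}(t)S_jT_jv\Bigr\|^2 .
\]
This function does not involve $S_i$, and it vanishes wherever $f_i$
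does. It is analytic in $t\in\R$ and positive at $t=0$. Hence, at each
zero of $f_i$ with $0<t<\infty$, there is an integer $\ell\ge0$ such
that $\partial_t^\ell\varphi=0$ and
$\partial_t^{\ell+1}\varphi\ne0$.

At that point $g_\ell=(f_i,\partial_t^\ell\varphi)$ vanishes, and its
differential has rank at least $d$. Indeed, rotating $S_i$ gives the
velocities $y^\perp\times\{0\}$, where $y=p_{ii}(t)S_iT_iv\ne0$, and
varying $t$ gives a velocity with nonzero last entry. Since $d>k$, we
can apply Proposition~\ref{prop:count} to each of the countably many
maps $g_\ell$, with $N=(0,\infty)\times\Sph^{k-1}$.
\end{proof}

\section{Illustrative example}
Take two agents with $a_{12}=a_{21}=1$, so that
\[
p_{11}(t)=p_{22}(t)=\tfrac12(1+e^{-2t}),\qquad
p_{12}(t)=p_{21}(t)=\tfrac12(1-e^{-2t}).
\]
Let $d=3$, $k=2$ and $R_1(0)=R_2(0)=I_2$. Then
$\|f_i(x,t,v)\|\ge e^{-2t}$, so a zero can occur only at $t=\infty$.
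There the equation becomes $Q_1(0)^TQ_2(0)Ev=-Ev$. A rotation of $\R^3$
has the eigenvalue $-1$ exactly when it is a half-turn. The eigenspace
is then a plane, which meets the range of $E$ in at least a line. By
Lemma~\ref{lem}, the initial point lies outside $\Df$ precisely when the
two initial attitudes differ by a half-turn. The exceptional set in
Proposition~\ref{prop:every} can thus be a hypersurface.

\section{Conclusions}
For $k\le d-1$ and a fixed quasi-strongly connected graph with constant
positive weights, we have reduced the convergence theorem for
Algorithm~\ref{alg} to the equations $f_i(x,t,v)=0$ on
$[0,\infty]\times\Sph^{k-1}$. The compactness of this space yields
convergence and openness, and its dimension yields the statement about
measure. The same equations show that almost global convergence holds
for every choice of the initial auxiliary matrices in $\Rp$.

\begin{thebibliography}{99}

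\bibitem[Harris(1992)]{Harris}
Harris, J. (1992). \emph{Algebraic Geometry: A First Course}. Springer.

\bibitem[Lee and Ahn(2017)]{LA}
Lee, B.-H. and Ahn, H.-S. (2017). Formation control and network
localization via distributed global orientation estimation in 3-D.
arXiv:1708.03591.

\bibitem[Lee(2013)]{Lee}
Lee, J.~M. (2013). \emph{Introduction to Smooth Manifolds}, second
edition. Springer.

\bibitem[Markdahl et~al.(2016)]{sphere}
Markdahl, J., Thunberg, J. and Goncalves, J. (2016). Almost global
consensus on the $n$-sphere. arXiv:1609.04885.

\bibitem[Markdahl et~al.(2018)]{stiefel}
Markdahl, J., Thunberg, J. and Goncalves, J. (2018). High-dimensional
Kuramoto models on Stiefel manifolds synchronize complex networks almost
globally. arXiv:1807.10233.

\bibitem[Mityagin(2020)]{Mityagin}
Mityagin, B.~S. (2020). The zero set of a real analytic function.
\emph{Mathematical Notes} 107, 529--530.

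\bibitem[Ren and Beard(2005)]{RB}
Ren, W. and Beard, R.~W. (2005). Consensus seeking in multiagent systems
under dynamically changing interaction topologies. \emph{IEEE
Transactions on Automatic Control} 50(5), 655--661.

\bibitem[Sarlette and Sepulchre(2009)]{SS}
Sarlette, A. and Sepulchre, R. (2009). Consensus optimization on
manifolds. \emph{SIAM Journal on Control and Optimization} 48(1),
56--76.

\bibitem[Scardovi et~al.(2007)]{SSS}
Scardovi, L., Sarlette, A. and Sepulchre, R. (2007). Synchronization and
balancing on the $N$-torus. \emph{Systems \& Control Letters} 56(5),
335--341.

\bibitem[Sidorenko and Thunberg(2026)]{ST}
Sidorenko, G. and Thunberg, J. (2026). Attracting rotations obstruct
almost-global consensus on spheres over strongly connected graphs.
arXiv:2610.28341.

\bibitem[Thunberg et~al.(2018)]{TMG}
Thunberg, J., Markdahl, J. and Goncalves, J. (2018). Dynamic controllers
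for column synchronization of rotation matrices: a QR-factorization
approach. \emph{Automatica} 93, 20--25. arXiv:1708.03549.

\end{thebibliography}
\end{document}
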